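# Non-stationary Online Learning with Memory and Non-stochastic Control under Indefinite Quadratic Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dynamic policy regret when the losses have memory and are quadratic with curvature of either sign. Every deterministic algorithm then suffers linear regret, while a randomized algorithm pays, through the memory, each time it draws a new decision. We show that the rate known for convex losses survives at the price of a factor $\sqrt{\log d}$. On the $d$-dimensional ball, we give a polynomial-time algorithm with expected dynamic policy regret $O(\sqrt{(1+\lambda)T(1+P_T)\log 2d}+\lambda P_T)$, where $\lambda$ measures the memory and $P_T$ is the unknown path length of the comparators. A matching lower bound determines the minimax rate in all parameters, up to an absolute constant. Even against a fixed comparator, this improves the dimension dependence for the online trust-region problem with memory from $d^{3/2}$ to $\sqrt{\log d}$. The algorithm updates a mean and a covariance so that an exact sample from them moves as slowly as gradient descent. As an application, we obtain an efficient controller with $\tilde O(\sqrt{T(1+P_T)})$ dynamic policy regret under adversarial disturbances and indefinite quadratic costs.

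## 1. Introduction

In online learning with memory (Anava et al., 2015), a player chooses $w_t\in\mathcal W$ and pays $f_t(w_{t-m:t})$, a loss that depends on its last $m+1$ decisions. For changing environments, Zhao et al. (2023) proposed the *dynamic policy regret*
$$
\text{D-Regret}_T(v_{1:T})=\sum_{t=1}^T f_t(w_{t-m:t})-\sum_{t=1}^T f_t(v_{t-m:t}).
$$
Their algorithm, Scream, bounds it by $O(\sqrt{T(1+P_T)})$, where $P_T=\sum_{t\ge2}\|v_t-v_{t-1}\|$. They extend the bound to the control of linear systems. Both results require the unary loss $\tilde f_t(w)=f_t(w,\dots,w)$ to be convex.

Their experiments raise a question that their theory leaves aside. One experiment uses the cost
$$
c_t(x,u)=\sin\!\big(\tfrac{t}{10\pi}\big)\|x\|^2+\sin\!\big(\tfrac{t}{20\pi}\big)\|u\|^2,
$$
which is non-convex in about three rounds out of four. Indefinite quadratic objectives also arise in obstacle avoidance (Snyder et al., 2023) and in the stress testing of controllers (Ghai et al., 2021). We therefore ask:

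> *Can an efficient algorithm compete with changing comparators when quadratic losses with memory have curvature of either sign, and at what rate?*

The answer is yes, and the rate can be found exactly. Let $\mathcal W$ be the unit ball of $\mathbb R^d$. Let $L$ be the Lipschitz constant of $f_t$ in each argument, let $G$ be that of $\tilde f_t$, and put $\lambda=m^2L$. Define
$$
\Gamma(P)=\min\Big\{GT,\ \sqrt{G(G+\lambda)\,T\,(1+P)\log 2d}\Big\}. \tag{1}
$$
Our contributions are the following.

- We show that the minimax expected dynamic policy regret under path length $P$ is $\Theta(\Gamma(P)+\min\{\lambda P,mLT\})$. One polynomial-time algorithm attains it for all $P$ (Theorems 5 and 7).
- We give a high-probability version that holds for all comparator sequences at once (Theorem 6).
- We obtain an efficient controller with $\tilde O(\sqrt{T(1+P_T)})$ dynamic policy regret for arbitrary quadratic costs (Theorem 9). No deterministic controller has sublinear regret, even for scalar costs $a_tx^2+b_tu^2$ (Proposition 8).

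Section 2 discusses earlier work and Section 3 sets up the problem. Sections 4 and 5 present the results for learning and for control, and Section 6 concludes. Proofs are in the appendices.

## 2. Related Work

**Dynamic Regret with Memory.** Zhang et al. (2018) established the rate $\sqrt{T(1+P_T)}$ for memoryless convex losses. Zhao et al. (2023) and Zhang et al. (2021) extended it to switching costs by charging each base-learner for its own movement. Recent results allow unbounded domains and time-varying memory (Qiu et al., 2026), or hold on every interval (Jacobsen et al., 2026). Kumar et al. (2023) proved lower bounds on static policy regret. All of these works assume convexity.

**Non-convex Online Learning.** The closest work is that of Ghai et al. (2021), who introduced the online trust-region problem with memory. They use the perturbed-leader method of Suggala and Netrapalli (2020). Under our assumptions, their bound is $O(Lm^{3/2}d^{3/2}\sqrt T)$ against a fixed comparator. Ours is $O(Lm^{3/2}\sqrt{T\log 2d})$ in that case. Without memory, Gao et al. (2018) give path-length bounds under weak pseudo-convexity, which indefinite quadratics need not satisfy. Xu and Zhang (2024) give oracle-based bounds for interval regret and in terms of the variation of the losses.

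**Matrix Methods.** Quadratic losses are linear in the moments of the decision. This fact underlies online eigenvector algorithms (Warmuth and Kuzmin, 2006; Allen-Zhu and Li, 2017; Carmon et al., 2019) and their interval-regret version (Yuan and Lamperski, 2019). Those works do not charge for movement.

**More Discussions.** Several of our ingredients are known. The exactness of the moment relaxation on a ball is classical (Sturm and Zhang, 2003), and our scalar equation (5) is a modified trust-region secular equation (Moré and Sorensen, 1983). Resampling only when the weights force it is the idea of Geulen et al. (2010). Our meta-learner follows Zhao et al. (2023). The new part is the base-learner, together with the proof that its exact rounding moves slowly.

## 3. Preliminaries

**Problem Setup.** The domain is $\mathcal W=\{w\in\mathbb R^d:\|w\|\le1\}$. The losses are fixed before the game, and $f_t$ is revealed after $w_t$ is chosen. For $t\le0$ we set $w_t=w_1$ and $v_t=v_1$. We write $\|\cdot\|$ for the Euclidean or operator norm, $X_+$ for the positive part of a symmetric matrix, and $\log$ for the binary logarithm.

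**Assumption 1 (coordinate-wise Lipschitzness).** $|f_t(x_0,\dots,x_m)-f_t(y_0,\dots,y_m)|\le L\sum_{i=0}^m\|x_i-y_i\|$.

**Assumption 2 (quadratic unary loss).** $\tilde f_t(w)=w^\top Q_tw+2b_t^\top w+\tilde f_t(0)$ with $Q_t$ symmetric, and $\|\nabla\tilde f_t\|\le G$ on $\mathcal W$.

We may assume $\tilde f_t(0)=0$ and $0<G\le(m+1)L$. Comparing the gradients at $w$ and $-w$ gives $\|Q_t\|\le G/2$.

**Reduction to Switching Cost.** The usual reduction does not use convexity. Assumption 1 gives $|f_t(w_{t-m:t})-\tilde f_t(w_t)|\le L\sum_{i=1}^m\|w_t-w_{t-i}\|$. Hence every sequence in $\mathcal W$ satisfies
$$
\sum_{t=1}^T|f_t(w_{t-m:t})-\tilde f_t(w_t)|\le\min\Big\{\lambda\sum_{t=2}^T\|w_t-w_{t-1}\|,\ 2mLT\Big\}. \tag{2}
$$
It follows that $\text{D-Regret}_T\le\text{S-Regret}_T+\min\{\lambda P_T,2mLT\}$, where
$$
\text{S-Regret}_T(v_{1:T})=\sum_{t=1}^T\big(\tilde f_t(w_t)-\tilde f_t(v_t)\big)+\lambda\sum_{t=2}^T\|w_t-w_{t-1}\|.
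$$
Our bounds on $\text{S-Regret}_T$ use only Assumption 2 and hold for any given $\lambda\ge0$.

**Computation.** We work in real arithmetic. A symmetric eigendecomposition and the solution of a monotone scalar equation count as primitive operations.

## 4. Online Quadratic Optimization with Memory

### 4.1 Challenge: randomization and switching cost

Randomization is necessary even when $m=0$. Against a deterministic player, take $\tilde f_t(w)=-\frac G4\|w-w_t\|^2$. The player's loss is zero, while the better of $\pm e_1$ has total loss at most $-GT/4$.

A natural plan is to run a convex algorithm on the first two moments of the decision and then sample. Fresh samples have linear switching cost, so consecutive samples must be coupled. However, slowly moving moments need not admit slowly moving samples. Compare the point mass at $(1,0)$ with the uniform law on $(\sqrt{1-\eta},\pm\sqrt\eta)$. Their moments differ by $O(\eta)$, and each is the only law on the ball with its moments. Yet every coupling moves the sample by at least $\sqrt\eta$. Balancing $1/\eta$ against $\sqrt\eta\,T$ would give only $T^{2/3}$.

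We therefore design the update and the rounding together.

### 4.2 Known Path Length: a slowly moving distribution

Put $n=d+1$. We work on the unit sphere of $\mathbb R^n$ and play the first $d$ coordinates, padding $Q_t$ and $b_t$ with zeros. Let $p$ be the smallest odd integer with $p\ge3\log n$, and let $q=(p-1)/2$. Then $p\ge3$, $p=\Theta(\log2d)$ and $n^{3/p}\le2$.

A *state* is a pair $(\mu,Y)$ with $\mu\in\mathbb R^n$, $\|\mu\|\le1$, $Y\succeq0$ and $\operatorname{tr}Y^p=1$. It determines
$$
r=\sqrt{1-\|\mu\|^2},\qquad R=\frac{Y^q}{\|Y^q\|_F},\qquad S=(p+1)I-pY,\qquad \tau=p(1-r).
$$
Primes denote the same quantities for a second state.

**Rounding.** We choose a chord through $\mu$ along a column of $R$, and then one of its endpoints. For $j\in[n]$ let
$$
\pi_j=\|Re_j\|^2,\qquad u_j=\frac{Re_j}{\|Re_j\|},\qquad a_j=\langle\mu,u_j\rangle,\qquad\rho_j=\sqrt{a_j^2+r^2},
$$
ignoring indices with $\pi_j=0$. Draw $j\sim\pi$. Then draw $\sigma\in\{\pm1\}$ with mean $a_j/\rho_j$, or mean zero if $\rho_j=0$. The *label* $(j,\sigma)$ gives the point
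$$
w=\mu+(\sigma\rho_j-a_j)u_j. \tag{3}
$$

We couple the labels of two states as follows. The pair $(j,j')$ is a maximal coupling of $\pi$ and $\pi'$, meaning that it maximizes $\Pr(j=j')$. If $j=j'$, the signs are maximally coupled according to their conditional laws. Otherwise they are drawn independently from those laws.

**Lemma 1.** *The point (3) has norm one, mean $\mu$ and covariance $r^2R^2$. Under the coupling above,*
$$
\mathbb E\|w-w'\|\le4\|\mu-\mu'\|+2|r-r'|+6\|R-R'\|_F.
$$

**Algorithm 1 (base-learner with step size $\eta\le1/G$).** Start from $\mu=0$ and $Y=n^{-1/p}I$, and draw a label. In each round, play the first $d$ coordinates of (3), observe the unary loss $h(w)=w^\top Qw+2b^\top w$, and update as follows.

1. Find $\theta\in\mathbb R$ such that
$$
Z=Y-\tfrac\eta p(Q-\theta I)\quad\text{satisfies}\quad\operatorname{tr}Z_+^p=1. \tag{4}
$$
Set $Y'=Z_+$ and $\tilde S=(p+1)I-pZ$.
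2. Put $y=(S+\tau I)\mu-\eta b$. Find $\tilde\tau\ge0$ such that
$$
\|(\tilde S+\tilde\tau I)^{-1}y\|^2+(1-\tilde\tau/p)_+^2=1. \tag{5}
$$
Set $\mu'=(\tilde S+\tilde\tau I)^{-1}y$.
3. Draw the new label from the coupling, conditionally on the current label.

Equation (5) makes the standard deviation $r$ a Lipschitz function of the multiplier. This excludes the $\sqrt\eta$ jumps of Section 4.1.

**Lemma 2.** *Equations (4) and (5) have unique solutions, and*
$$
\|\mu-\mu'\|\le\eta G,\qquad|r-r'|\le6\eta G,\qquad\|R-R'\|_F\le\eta G.
$$

The quadratic $(v-\mu)^\top(S+\tau I)(v-\mu)$ plays the role that the squared distance plays for gradient descent. Multiples of $\|v\|^2$ are constant on the sphere, so we can add $\eta h$ to this quadratic and complete the square again, whatever the sign of $Q$. Taking the positive part in Step 1 keeps $\|S\|\le p+1$, which limits what a comparator can gain by moving.

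**Lemma 3.** *Each state has a $14p$-Lipschitz potential $\Phi:\mathcal W\to[0,10p]$ such that every update satisfies*
$$
\eta\big(\mathbb E\,h(w')-h(v)\big)\le\Phi(v)-\Phi'(v)\qquad\text{for all }v\in\mathcal W.
$$

**Theorem 4.** *Under Assumption 2, Algorithm 1 satisfies $\mathbb E\|w_{t+1}-w_t\|\le22\eta G$ for every $t$. For every $v_{1:T}$ in $\mathcal W$,*
$$
\sum_{t=1}^T\big(\mathbb E\tilde f_t(w_t)-\tilde f_t(v_t)\big)\le\frac{14p(1+P_T)}{\eta}+22\eta G^2T.
$$

Apart from constants and the factor $p$, these are the guarantees of gradient descent on convex losses.

### 4.3 Unknown Path Length: a randomized online ensemble

We combine several step sizes using the regularized surrogate loss of Zhao et al. (2023), with two changes. Averaging decisions is invalid without convexity, so we follow one random base-learner. We also cap the step sizes, which keeps the surrogate loss of order $G$.

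**Algorithm 2 (Chord).** Let $U=G(G+\lambda)T$ and $N=\lceil\frac12\log T\rceil+1$. For $i\in[N]$ set
$$
\eta_i=\min\Big\{2^{i-1}\sqrt{p/U},\ \frac1{G+\lambda}\Big\},\qquad\varepsilon=\min\Big\{\frac1{\sqrt U},\ \frac1{G+\lambda}\Big\}.
$$
Run Algorithm 1 with each $\eta_i$, and call its decisions $w_{t,i}$. Start from weights $\alpha_{1,i}\propto1/(i^2+i)$ and draw $i_1\sim\alpha_1$. In round $t$:

1. Play $w_t=w_{t,i_t}$.
2. Compute $\ell_{t,i}=\mathbb E\tilde f_t(w_{t,i})+22\lambda\eta_iG$ from the moments in Lemma 1.
3. Set $\alpha_{t+1,i}\propto\alpha_{t,i}e^{-\varepsilon\ell_{t,i}}$.
4. Given $i_t$, draw $i_{t+1}$ from a maximal coupling of $\alpha_t$ and $\alpha_{t+1}$, independently of all labels.

**Theorem 5.** *Under Assumption 2, Chord satisfies $\mathbb E\,\text{S-Regret}_T(v_{1:T})=O(\Gamma(P_T))$ for every comparator sequence. If Assumption 1 also holds, then*
$$
\mathbb E\,\text{D-Regret}_T(v_{1:T})=O\big(\Gamma(P_T)+\min\{\lambda P_T,mLT\}\big).
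$$
*The implied constants are absolute.*

**Remark 1.** The eigenvectors of $Z$ do not depend on $\theta$, and $\tilde S$ shares them. Each base-learner therefore needs one eigendecomposition, two scalar root searches and $O(d^3)$ arithmetic operations per round.

A single run keeps its label for long periods, so its regret need not concentrate. Following the best of several independent runs resolves this.

**Theorem 6.** *Under Assumption 2, for each $\delta\in(0,\frac12)$ there is an algorithm with running time $\operatorname{poly}(d,T,\log\frac1\delta)$ for which the following holds with probability at least $1-\delta$. Simultaneously for all comparator sequences,*
$$
\text{S-Regret}_T(v_{1:T})=O\Big(\Gamma(P_T)+\sqrt{G(G+\lambda)T\log(T/\delta)\log(1/\delta)}\Big).
$$

### 4.4 Minimax Optimality

The next bound applies to policy regret itself, so it also shows that the reduction (2) loses nothing in the worst case.

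**Theorem 7.** *Let $d,m\ge1$, $T\ge3m$, $0<G\le(m+1)L$ and $P\ge0$. For every randomized algorithm, there are losses satisfying Assumptions 1–2 and comparators with $P_T\le P$ such that*
$$
\mathbb E\,\text{D-Regret}_T(v_{1:T})=\Omega\big(\Gamma(P)+\min\{\lambda P,mLT\}\big).
$$
*The implied constant is absolute.*

**Remark 2.** Efficient learning stops at degree two unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For a graph with stability number $\alpha$, Nesterov (2003) constructs a cubic form whose maximum on the unit ball is a fixed multiple of $\sqrt{1-1/\alpha}$. Use its negative as the loss in every round. An algorithm with regret $\operatorname{poly}(d)\,T^{1-c}$, where $c>0$, would determine $\alpha$ in polynomially many rounds.

## 5. Online Non-stochastic Control

### 5.1 Problem Statement

Consider a known system $x_{t+1}=Ax_t+Bu_t+\omega_t$ with $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$ and $x_1=0$. The disturbances and costs are fixed in advance but unknown, and $\omega_t=0$ for $t\le0$. The controller sees $x_t$, chooses $u_t$, and then observes the cost function $c_t$.

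A disturbance-action controller (Agarwal et al., 2019) with parameter $M=(M^{[1]},\dots,M^{[H]})$ plays
$$
u_t=-Kx_t+\sum_{i=1}^HM^{[i]}\omega_{t-i}.
$$
Let $(x_t^*,u_t^*)$ be the trajectory obtained by using the parameter $M_t^*$ in round $t$. Put $P_T=\sum_{t\ge2}\|M_t^*-M_{t-1}^*\|_F$.

**Assumption 3.** $\|B\|\le\kappa_B$ and $\|\omega_t\|\le W$. For some $\kappa\ge1$ and $\gamma\in(0,1)$, we have $\|K\|\le\kappa$ and $\|(A-BK)^j\|\le\kappa^2(1-\gamma)^j$ for all $j\ge0$.

**Assumption 4.** Each $c_t$ is a polynomial of degree at most two in $y=(x,u)$, with $\|\nabla c_t(y)\|\le G_c(1+\|y\|)$.

The condition on $K$ follows from $(\kappa,\gamma)$-strong stability. We compete with all parameters in a ball $\|M\|_F\le\varrho$, where $\varrho\ge1$. If $\varrho\ge\kappa_B\kappa^3\sqrt{\min\{d_x,d_u\}}/\gamma$, this ball contains the class $\|M^{[i]}\|\le\kappa_B\kappa^3(1-\gamma)^i$ of Zhao et al. (2023). Our controller may use any parameter in the ball.

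### 5.2 Dynamic Policy Regret

We first show that the deterministic controllers designed for convex costs, including Scream.Control, cannot have a sublinear guarantee here.

**Proposition 8.** *Consider the scalar system $x_{t+1}=u_t+1$ with $K=0$ and $H=1$. For every deterministic controller there are costs $c_t(x,u)=a_tx^2+b_tu^2$, with $|a_t|,|b_t|\le1$, on which its regret against one of the fixed parameters $M=\pm\frac12$ is at least $(T-2)/8$.*

Let $\tilde f_t(M)$ be the cost that round $t$ would have had if $M$ had been used from the start. This is a quadratic function of $M$, and it is known at the end of round $t$. The controller **Chord.Control** runs Chord on these functions over the ball of radius $\varrho$, with $G$ and $\lambda$ as in Appendix B.2.

**Theorem 9.** *Under Assumptions 3–4, Chord.Control runs in polynomial time. For every sequence with $\|M_t^*\|_F\le\varrho$,*
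$$
\mathbb E\sum_{t=1}^Tc_t(x_t,u_t)-\sum_{t=1}^Tc_t(x_t^*,u_t^*)=O\Big(H\sqrt{T(1+P_T)\log(2Hd_xd_u)}\Big).
$$
*The implied constant is polynomial in $\kappa,\kappa_B,W,G_c,\varrho$ and $1/\gamma$. With the algorithm of Theorem 6, the bound holds with probability $1-\delta$ for all comparators, after adding $O(H\sqrt{T\log(T/\delta)\log(1/\delta)})$.*

The usual choice $H=\Theta(\log T)$ gives $\tilde O(\sqrt{T(1+P_T)})$, the rate previously known for convex costs. The theorem covers the sinusoidal costs of Section 1. It does not cover the Gaussian noise and perturbed dynamics that the same experiment also uses.

## 6. Conclusion

For quadratic losses with memory on a ball, dropping convexity costs randomization and a factor $\sqrt{\log d}$, and both are unavoidable. The minimax rate is attainable in polynomial time, and the method extends to the control of known linear systems.

Unknown systems remain open. Estimated disturbances depend on the controller's own random choices, whereas our coupling needs losses that are independent of those choices.

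## Appendix A. Omitted Details for Section 4

### A.1 Proof of Lemma 1

Write $s=\sigma\rho_j-a_j$. Then
$$
\|w\|^2=\|\mu\|^2+(s+a_j)^2-a_j^2=\|\mu\|^2+r^2=1.
$$
Given $j$, the variable $s$ has mean zero and variance $\rho_j^2-a_j^2=r^2$. Since $\sum_j\pi_ju_ju_j^\top=R^2$, the mean and covariance are as claimed.

For the coupling we use the inequality
$$
\min\{\|x\|,\|x'\|\}\,\Big\|\frac x{\|x\|}-\frac{x'}{\|x'\|}\Big\|\le\|x-x'\|. \tag{6}
$$
It holds because projection onto the ball of radius $\min\{\|x\|,\|x'\|\}$ is non-expansive.

*Different indices.* By Cauchy–Schwarz,
$$
\Pr(j\ne j')=\tfrac12\sum_j|\pi_j-\pi_j'|\le\tfrac12\sum_j\|(R-R')e_j\|\big(\|Re_j\|+\|R'e_j\|\big)\le\|R-R'\|_F.
$$
This event contributes at most $2\|R-R'\|_F$ to $\mathbb E\|w-w'\|$.

*Equal indices.* Condition on a common index $j$ and drop the subscript. We have
$$
|s-s'|\le|a-a'|+|\rho-\rho'|+2\min\{\rho,\rho'\}\mathbf 1_{\sigma\ne\sigma'}.
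$$
The last term vanishes if $\rho\rho'=0$. Otherwise $\Pr(\sigma\ne\sigma')=\frac12|a/\rho-a'/\rho'|$. Apply the triangle inequality and (6) to $x=(a,r)$ and $x'=(a',r')$. Each of the last two terms then has expectation at most $\|x-x'\|$, so
$$
\mathbb E|s-s'|\le3|a-a'|+2|r-r'|.
$$
Also $|a-a'|\le\|\mu-\mu'\|+\|u-u'\|$ and $\mathbb E|s|\le r\le1$. Conditionally on the common index, therefore,
$$
\begin{aligned}
\mathbb E\|w-w'\|&\le\|\mu-\mu'\|+\|u-u'\|\,\mathbb E|s|+\mathbb E|s-s'|\\
&\le4\|\mu-\mu'\|+2|r-r'|+4\|u-u'\|.
\end{aligned}
$$
The common index equals $j$ with probability $\min\{\pi_j,\pi_j'\}$. By (6),
$$
\sum_j\min\{\pi_j,\pi_j'\}\|u_j-u_j'\|\le\sum_j\|Re_j\|\,\|(R-R')e_j\|\le\|R-R'\|_F.
$$
Adding the two cases proves the lemma. ∎

### A.2 Proof of Lemma 2

**Existence.** The map $\theta\mapsto\operatorname{tr}Z_+^p$ is continuous and nondecreasing, and it is strictly increasing where positive. At $\theta=-\|Q\|$ we have $Z\preceq Y$, and at $\theta=\|Q\|$ we have $Z\succeq Y$. Thus (4) has a unique solution, with $|\theta|\le G/2$ and $\|Q-\theta I\|\le G$.

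Since $Z\preceq Y'\preceq I$ and $\eta G\le1$,
$$
\tilde S=S+\eta(Q-\theta I),\qquad I\preceq S'\preceq\tilde S\preceq(p+2)I. \tag{7}
$$
The left side of (5) is continuous in $\tilde\tau$, is at least one at zero, and tends to zero. It is strictly decreasing where positive. Hence (5) has a unique solution, and
$$
(\tilde S+\tilde\tau I)\mu'=(S+\tau I)\mu-\eta b,\qquad r'=(1-\tilde\tau/p)_+,\qquad\tau'=\min\{\tilde\tau,p\}. \tag{8}
$$

**Movement of $\mu$.** Put $\nu=\mu'-\mu$ and
$$
\xi=\tilde\tau\mu'-\tau\mu=\tfrac12(\tilde\tau+\tau)\nu+\tfrac12(\tilde\tau-\tau)(\mu+\mu'). \tag{9}
$$
By (7) and (8), $\tilde S\nu+\xi=-\eta(Q\mu+b-\theta\mu)$. The right side has norm at most $\eta G$, because $\|Q\mu+b\|\le G/2$ by Assumption 2.

The map $x\mapsto(1-x/p)_+$ is nonincreasing, and it sends $\tau$ to $r$ and $\tilde\tau$ to $r'$. Therefore
$$
\langle\nu,(\tilde\tau-\tau)(\mu+\mu')\rangle=(\tilde\tau-\tau)(r^2-r'^2)\ge0. \tag{10}
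$$
It follows that $\langle\nu,\xi\rangle\ge0$. Thus $\|\nu\|^2\le\nu^\top\tilde S\nu\le\eta G\|\nu\|$, which is the first bound.

**Movement of $r$.** By (7), $\|\xi\|\le(p+3)\eta G\le2p\eta G$. The two summands in (9) have nonnegative inner product by (10), so the second has norm at most $\|\xi\|$. Since $|\tilde\tau-\tau|\ge p|r-r'|$,
$$
|r-r'|\,\|\mu+\mu'\|\le4\eta G.
$$
We also have $|r-r'|(r+r')=|\langle\nu,\mu+\mu'\rangle|\le2\eta G$. Finally,
$$
\|\mu+\mu'\|+r+r'\ge(\|\mu\|+r)+(\|\mu'\|+r')-\|\nu\|\ge1.
$$
These three inequalities give $|r-r'|\le6\eta G$.

**Movement of $R$.** Let $(y_i,\phi_i)$ and $(z_j,\psi_j)$ be orthonormal eigensystems of $Y$ and $Z$. The mean value theorem gives
$$
\big(y_i^q-(z_j)_+^q\big)^2\le q^2\big(y_i^{p-3}+(z_j)_+^{p-3}\big)(y_i-z_j)^2,
$$
with the convention $0^0=1$. Moreover, $(y_i-z_j)\langle\phi_i,\psi_j\rangle=\langle\phi_i,(Y-Z)\psi_j\rangle$. Hence
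$$
\begin{aligned}
\|Y^q-Y'^q\|_F^2&=\sum_{i,j}\big(y_i^q-(z_j)_+^q\big)^2\langle\phi_i,\psi_j\rangle^2\\
&\le q^2\|Y-Z\|^2\big(\operatorname{tr}Y^{p-3}+\operatorname{tr}Y'^{\,p-3}\big).
\end{aligned}
$$
By Hölder's inequality each trace is at most $n^{3/p}\le2$. Since $\|Y-Z\|\le\eta G/p$, we obtain $\|Y^q-Y'^q\|_F\le\eta G$.

Now $\|Y^q\|_F^2=\operatorname{tr}Y^{p-1}\ge1$, and the same holds for $Y'$. Thus $R$ and $R'$ are the projections of $Y^q$ and $Y'^q$ onto the Frobenius unit ball. Projection is non-expansive, which proves the last bound. ∎

### A.3 Proof of Lemma 3

The function $X\mapsto\operatorname{tr}X_+^p$ is convex, with gradient $pX_+^{p-1}$. It equals one at both $Y$ and $Z$. Therefore
$$
0\ge p\operatorname{tr}\big(Y'^{\,p-1}(Y-Z)\big)=\eta\operatorname{tr}\big(Y'^{\,p-1}(Q-\theta I)\big),
$$
that is, $\operatorname{tr}(R'^2Q)\le\theta$. Lemma 1 then gives
$$
\mathbb E\,h(w')=h(\mu')+r'^2\operatorname{tr}(R'^2Q)\le h(\mu')+\theta r'^2. \tag{11}
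$$

For $v\in\mathbb R^n$ define
$$
\Psi(v)=(v-\mu)^\top(S+\tau I)(v-\mu),\qquad\tilde\Psi(v)=(v-\mu')^\top(\tilde S+\tilde\tau I)(v-\mu').
$$
By (7) and (8), $\tilde\Psi\ge\Psi'$. Consider the polynomial
$$
\Psi(v)+\eta h(v)+(\tilde\tau-\tau-\eta\theta)(\|v\|^2-1)-\tilde\Psi(v).
$$
Its quadratic part vanishes by (7), and its linear part vanishes by (8). It is therefore constant. Comparing its values at a unit vector $v$ and at $\mu'$ gives
$$
\Psi(v)+\eta h(v)-\tilde\Psi(v)=\Psi(\mu')+\eta\big(h(\mu')+\theta r'^2\big)-(\tilde\tau-\tau)r'^2.
$$
We have $\tilde\tau=\tau'$ unless $r'=0$. So, by convexity of the cube on $[0,1]$,
$$
(\tilde\tau-\tau)r'^2=p(r-r')r'^2\le\tfrac p3(r^3-r'^3).
$$
Using $\Psi(\mu')\ge0$ and (11), we conclude that every unit vector $v$ satisfies
$$
\eta\big(\mathbb E\,h(w')-h(v)\big)\le\Big(\Psi(v)+\tfrac p3r^3\Big)-\Big(\Psi'(v)+\tfrac p3r'^3\Big). \tag{12}
$$

For $v\in\mathcal W$, define $\Phi(v)$ as the average of $\Psi+\frac p3r^3$ over the two unit vectors $(v,\pm\sqrt{1-\|v\|^2})$. The loss ignores the last coordinate, so averaging (12) proves the stated inequality.

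It remains to bound $\Phi$. Since $\|S+\tau I\|\le2p+1\le7p/3$, we have $0\le\Phi\le10p$. The square roots cancel in the average, leaving
$$
\Phi(v)=\Psi\big((v,0)\big)+(S_{nn}+\tau)(1-\|v\|^2)+\tfrac p3r^3.
$$
On $\mathcal W$, its gradient has norm at most $6\|S+\tau I\|\le14p$. ∎

### A.4 Proof of Theorem 4

The states depend only on the losses, which are fixed in advance. By induction, the label of each round has the law prescribed by that round's state, and consecutive labels follow the prescribed coupling. Lemmas 1 and 2 give
$$
\mathbb E\|w_{t+1}-w_t\|\le(4+12+6)\eta G=22\eta G.
$$
Hence $\mathbb E\tilde f_t(w_t)\le\mathbb E\tilde f_t(w_{t+1})+22\eta G^2$. Summing Lemma 3 over the rounds gives
$$
\eta\sum_{t=1}^T\big(\mathbb E\tilde f_t(w_{t+1})-\tilde f_t(v_t)\big)\le\Phi_1(v_1)+\sum_{t=2}^T\big(\Phi_t(v_t)-\Phi_t(v_{t-1})\big)\le10p+14pP_T.
$$
Combining the last two inequalities proves the theorem. ∎

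### A.5 Proof of Theorem 5

The vectors $\ell_t$ and $\alpha_t$ are deterministic. Since $|\tilde f_t|\le G$ and $\lambda\eta_i\le1$, we have $|\ell_{t,i}|\le23G$. The standard bounds for Hedge (see Zhao et al., 2023, Appendix B.3) give $\|\alpha_{t+1}-\alpha_t\|_1\le23\varepsilon G$ and, for every $i$,
$$
\sum_t\langle\alpha_t,\ell_t\rangle-\sum_t\ell_{t,i}\le\frac{\ln(1/\alpha_{1,i})}\varepsilon+\varepsilon(23G)^2T.
$$

The player's movement satisfies
$$
\|w_t-w_{t-1}\|\le\|w_{t,i_t}-w_{t-1,i_t}\|+2\cdot\mathbf 1_{i_t\ne i_{t-1}}.
$$
The indices are independent of the labels, and $\Pr(i_t\ne i_{t-1})=\frac12\|\alpha_t-\alpha_{t-1}\|_1$. Thus
$$
\mathbb E\,\text{S-Regret}_T\le\sum_t\langle\alpha_t,\ell_t\rangle+23\varepsilon\lambda GT-\sum_t\tilde f_t(v_t). \tag{13}
$$
With the Hedge bound and Theorem 4, this gives, for every $i$,
$$
\mathbb E\,\text{S-Regret}_T\le\underbrace{\frac{2\ln(i+1)}\varepsilon+529\,\varepsilon U}_{\text{meta-regret}}+\underbrace{\frac{14p(1+P_T)}{\eta_i}+22\eta_iU}_{\text{base-regret}}. \tag{14}
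$$

Let $\eta_*=\sqrt{p(1+P_T)/U}$. Note that $\eta_N=1/(G+\lambda)$ and $\Gamma(P_T)=\Theta(U\min\{\eta_N,\eta_*\})$.

If $\eta_*>\eta_N$, then (13) is at most $47GT=47U\eta_N$.

Otherwise $\varepsilon=U^{-1/2}$, and we take the least $i$ with $\eta_i\ge\eta_*$. Then $\eta_i\le2\eta_*$ and $\ln(i+1)\le2^{i-1}\le2\sqrt{1+P_T}$. So (14) is $O(U\eta_*)$.

The bound on dynamic policy regret follows from (2). ∎

### A.6 Proof of Theorem 6

We use Theorem 1 of Altschuler and Talwar (2018). For $K$ experts, $J$ rounds and oblivious losses in $[0,1]$, it gives an efficient algorithm whose regret and number of switches are both $O(\sqrt{J\log K\log(1/\delta)})$ with probability at least $1-\delta$.

If $\lambda\ge GT$, always playing $0$ has regret at most $GT=\Gamma(P_T)$. Otherwise, split time into epochs of length $\Delta=\lceil1+\lambda/G\rceil$. There are $J=O(T/\Delta)$ epochs.

Run $K$ independent copies of Chord with switching coefficient $2\lambda+G$. Each copy defines an expert, which holds throughout an epoch the decision that the copy makes in its first round. This is the lazy update of Zhao et al. (2023). It does not increase movement, and it increases the unary loss by at most $G(\Delta-1)\le G+\lambda$ times the copy's movement.

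Let $X_k$ be expert $k$'s total unary loss plus $\lambda$ times its movement. By Theorem 5, there is an absolute constant $c$ with
$$
\bar X:=\mathbb EX_k\le\inf_{v_{1:T}}\Big\{\sum_t\tilde f_t(v_t)+c\,\Gamma(P_T)\Big\}\le cGT. \tag{15}
$$
Since $X_k+GT\ge0$, Markov's inequality gives
$$
\Pr(X_k\le\bar X+G)\ge\frac1{(c+1)T+1}.
$$
Take $K=\lceil((c+1)T+1)\ln(2/\delta)\rceil$. Then $\min_kX_k\le\bar X+G$ with probability at least $1-\delta/2$.

Now condition on all the copies. An expert's cost in one epoch, including its initial move, is fixed and has absolute value at most $3(G+\lambda)$. Changing experts costs at most $2\lambda$ more. Apply the cited algorithm to the rescaled epoch costs, with failure probability $\delta/2$. Its total cost is at most
$$
\min_kX_k+O\big((G+\lambda)\sqrt{J\log K\log(1/\delta)}\big).
$$
Since $(G+\lambda)^2J=O(U)$, the theorem follows from (15). ∎

### A.7 Proof of Theorem 7

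It suffices to prove the two terms separately. In each case we use random losses and fix a realization at the end by averaging.

**The Term $\Gamma(P)$.** Let $k=\lceil m/2\rceil$ and $g_t(w)=\frac G4\sum_{j=1}^d\xi_{t,j}\langle e_j,w\rangle^2$, where $|\xi_{t,j}|\le1$. Define
$$
f_t(w_{t-m:t})=\frac1{m+1}\sum_{i=0}^mg_t(w_{t-i})+\frac L2\sum_{i=0}^{k-1}\|w_{t-i}-w_{t-i-k}\|.
$$
The function $g_t$ is $G/2$-Lipschitz, and each argument occurs in at most one norm. Thus both assumptions hold, with $\tilde f_t=g_t$.

For a large absolute constant $K_0$, set
$$
\Delta=\min\Big\{T-m,\ 1+\Big\lfloor\frac\lambda{6G}\Big\rfloor\Big\},\qquad J=\Big\lfloor\frac{T-m}\Delta\Big\rfloor,
$$
$$
F=\max\big\{1,\ \min\{1+\lfloor P/2\rfloor,\lfloor J/K_0\rfloor\}\big\},\qquad K=\lfloor J/F\rfloor.
$$
Divide the first $FK\Delta$ rounds into $F$ segments, each made of $K$ blocks of length $\Delta$. On each block, $\xi_t$ is constant and equal to a fresh uniform vector in $\{\pm1\}^d$. In all later rounds, $\xi_t=0$.

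*The player.* Put $z_s=\|w_s-w_{s-k}\|$, and consider a block starting at $t_0$. Decisions up to time $t_0$ are independent of this block's signs, so $g_t$ has mean zero at those decisions for $t$ in the block.

From each index $t-i$, step back by $k$ until reaching an index at most $t_0$. Each residue modulo $k$ occurs at most three times among $t-m,\dots,t$. Therefore
$$
\mathbb E\,\frac1{m+1}\sum_{i=0}^mg_t(w_{t-i})\ge-\frac{3G}{2(m+1)}\sum_{t_0<s\le t}\mathbb Ez_s.
$$
After summing over the block, the negative coefficient of each $\mathbb Ez_s$ has magnitude at most
$$
\frac{3G(\Delta-1)}{2(m+1)}\le\frac{\lambda}{4(m+1)}\le\frac{Lk}2.
$$
The norm terms charge $Lk/2$ for every $z_s$ with $s\le T-m$. Hence the player's expected total loss is nonnegative.

*The comparator.* In each segment, use the best of $0,e_1,\dots,e_d$ for the unary losses. Stay at the last choice afterwards. The path length is at most $2(F-1)\le P$.

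Let $l=\min\{K,1+\lfloor\log_{11}d\rfloor\}$. Split a segment's blocks into $l$ groups, each of size at least $K/(2l)$. By the Paley–Zygmund inequality and symmetry, a sum of $s$ independent signs is at most $-\sqrt s/2$ with probability at least $3/32>1/11$. A given coordinate has this property in all $l$ groups with probability at least $1/(11d)$. Thus, with probability at least $1-e^{-1/11}$, some coordinate's $K$ signs sum to at most $-\sqrt{Kl/8}$.

The comparator's expected unary loss is therefore at most $-V$, where
$$
V=c_0\,G\Delta F\min\{K,\sqrt{K\log2d}\}
$$
and $c_0>0$ is an absolute constant that does not depend on $K_0$.

By (2), memory adds at most $2\lambda(F-1)$ to the comparator's loss. If $F>1$, then $K\ge K_0$ and $\Delta<T-m$, so $\lambda\le6G\Delta$. For large $K_0$, the addition is thus at most $V/2$. The expected regret is at least $V/2$ in all cases.

Finally, $FK\ge J/2$, $J\Delta\ge T/4$ and $F=\Omega(\min\{1+P,J\})$. These give
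$$
V=\Omega\Big(\min\big\{GT,\ G\sqrt{\Delta T(1+P)\log2d}\big\}\Big).
$$
Either $G\Delta\ge(G+\lambda)/7$ or $\Delta\ge T/2$. In both cases $V=\Omega(\Gamma(P))$.

**The Term $\min\{\lambda P,mLT\}$.** Now let $k=\lceil m/3\rceil$ and $J=\lfloor T/(3k)\rfloor$. Draw independent uniform signs $\sigma_1,\dots,\sigma_J$, and put $\sigma_0=0$ and $t_j=3kj-k+1$. For $t_j\le t<t_j+k$, define
$$
f_t(w_{t-m:t})=\sigma_jL\sum_{i=k-1}^{2k-2}\langle e_1,w_{t-i}-w_{t-i-k}\rangle.
$$
Let all other losses be zero. The lags used are distinct and at most $3k-2\le m$. Thus Assumption 1 holds, and $\tilde f_t=0$. The losses of block $j$ involve only decisions made by time $t_j$, so the player's expected loss is zero.

Let $\zeta=\min\{1,P/J\}$. The comparator starts at $0$ and moves to $-\frac12\sigma_j\zeta e_1$ at time $t_j-k+1$. Its path length is at most $J\zeta\le P$. The $j$-th move is counted $k(k+1)/2$ times in block $j$ and in no other block. The comparator's loss in that block is therefore
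$$
-\tfrac14L\zeta\,k(k+1)(1-\sigma_j\sigma_{j-1}).
$$
The expected regret is at least $\frac14Lk^2\min\{J,P\}=\Omega(\min\{mLT,\lambda P\})$. ∎

## Appendix B. Omitted Details for Section 5

### B.1 Proof of Proposition 8

The controller is deterministic, so we can construct the costs in advance by simulating it. An action $u$ in round $t$ contributes $b_tu^2+a_{t+1}(u+1)^2$ to the total cost. For $2\le t\le T-1$, choose these two coefficients as follows.

- If $|u_t|\le1$, take $a_{t+1}=u_t/2$ and $b_t=-(1+u_t)/2$. The contribution is then a constant minus $\frac12(u-u_t)^2$.
- If $|u_t|>1$, take $a_{t+1}=0$ and $b_t=1$.

Set all other coefficients to zero. The two comparators play $\pm\frac12$ from round two onwards. In either case, the controller's contribution exceeds the average of theirs by at least $1/8$. Summing over $t$ proves the claim. ∎

### B.2 Proof of Theorem 9

Put $z_t(M)=\sum_{i=1}^HM^{[i]}\omega_{t-i}$, so that $\|z_t(M)\|\le W\sqrt H\|M\|_F$. Under parameters $M_{1:t}$,
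$$
x_t=\sum_{j=1}^{t-1}(A-BK)^{j-1}\big(Bz_{t-j}(M_{t-j})+\omega_{t-j}\big),\qquad u_t=-Kx_t+z_t(M_t).
$$
Thus $y_t=(x_t,u_t)$ is affine in $M_{1:t}$. Let $\beta_0=1$ and $\beta_j=2\kappa^3\kappa_B(1-\gamma)^{j-1}$ for $j\ge1$. Then
$$
\|y_t(M_{1:t})-y_t(M_{1:t}')\|\le W\sqrt H\sum_{j=0}^{t-1}\beta_j\|M_{t-j}-M_{t-j}'\|_F. \tag{16}
$$
Comparing with the zero parameters shows that, on the ball of radius $\varrho$,
$$
\|y_t\|\le D:=\frac{2\kappa^3W}\gamma+\varrho W\sqrt H\sum_{j\ge0}\beta_j.
$$
Define
$$
\Lambda=\varrho\,G_c(1+D)W\sqrt H,\qquad G=\Lambda\sum_{j\ge0}\beta_j,\qquad\lambda=\Lambda\sum_{j\ge1}j\beta_j.
$$
Both $G$ and $\lambda$ are $O(H)$.

As a function of $M/\varrho$, the loss $\tilde f_t(M)=c_t(y_t(M,\dots,M))$ is quadratic, and it is $G$-Lipschitz on the unit ball by (16). It depends only on $c_t$ and on $\omega_{1:t-1}$, which the controller recovers exactly. In particular, it does not depend on the controller's randomness.

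Apply (16) with all $M_s'$ equal to $M_t$, and sum over $t$. Every sequence in the ball then satisfies
$$
\sum_{t=1}^T\big|c_t(y_t(M_{1:t}))-\tilde f_t(M_t)\big|\le\frac\lambda\varrho\sum_{t=2}^T\|M_t-M_{t-1}\|_F.
$$
Use this for both the controller and the comparator. On every run, the control regret is at most $\text{S-Regret}_T+\lambda P_T/\varrho$, where $\text{S-Regret}_T$ refers to the rescaled problem in dimension $Hd_xd_u$.

Since $P_T\le2\varrho T$, the last term is $O(H\sqrt{TP_T})$. Theorems 5 and 6 now give the two claims. ∎
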